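# Stochastic Gradient Descent Is Nearly Sample-Optimal for High-Dimensional Non-Convex Optimization, Even When Samples Are Reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch gradient descent finds an $\varepsilon$-stationary point from $O(DL\Delta/\varepsilon^4)$ samples, where $D$ is the gradient variance, $L$ the smoothness constant and $\Delta$ the initial gap. Methods with Armijo line search evaluate each sample several times and rely on a quadratic upper bound for each sample function. We show that, for small $\varepsilon$, reuse and this upper bound together can save at most a polylogarithmic factor in the dimension-free sample complexity. The lower bound holds for every randomized method, even one that sees each sample function in full and has unlimited computation. The hard problems have dimension exponential in a power of $DL\Delta/\varepsilon^4$.

## 1 Introduction

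We study how many random samples are needed to find an approximately stationary point of the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E f(x,\xi). \tag{1}$$
The objective may be non-convex. For all $x,y$ we assume
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad f(0)-\inf f\le\Delta,\quad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le D. \tag{2}$$
For small $\varepsilon$, mini-batch gradient descent achieves $\mathbb E\min_k\|\nabla f(x^k)\|^2\le\varepsilon^2$ with $O(DL\Delta/\varepsilon^4)$ samples; see [1, Theorem 4] and [2]. Dvinskikh et al. [1] also give a version with Armijo line search. Its practical form [1, Sect. 2.4] evaluates one batch at several trial points. The search terminates if every sample satisfies
$$f(y,\xi)\le f(x,\xi)+\langle\nabla f(x,\xi),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\forall x,y. \tag{3}$$

Once samples are regular and can be revisited, one may hope to need fewer of them. Indeed, if (3) is accompanied by the corresponding lower inequality, variance reduction needs only $O(\varepsilon^{-3})$ samples [3]. We ask what can be gained under (3) alone.

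Existing lower bounds do not answer this question. The works cited for optimality in [1] concern exact gradients [4] and methods of SGD type [5]. Arjevani et al. [6] prove $\Omega(\varepsilon^{-4})$ for arbitrary randomized algorithms, but they count rounds of local queries and do not impose (3). Peng, Tang and Jia [7] obtain tight query bounds for finite sums of smooth functions, and describe concurrent work of Jin on bounded noise. These results do not limit a method that explores a sample at no charge, as was recently noted for minibatch-prox in [8]. The distinction between queries and samples was studied for convex problems by Foster et al. [9]; see also [10]. For non-convex problems with full access to the samples, we know of no published lower bound with an exponent above the $\varepsilon^{-2}$ of mean estimation. The table compares these results.

| Paper | Lower bound | Any | Smp | Full |
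|---|---|---|---|---|
| Foster et al. '19 | $\varepsilon^{-2}$ | √ | √ | √ |
| Drori & Shamir '20 | $\varepsilon^{-4}$ | × | – | × |
| Arjevani et al. '23 | $\varepsilon^{-4}$ | √ | – | × |
| Peng et al. '26 ($N$ summands) | $\sqrt N\varepsilon^{-2}$ | √ | √ | × |
| **This paper** | $\varepsilon^{-4}/\ln^{13}(1/\varepsilon)$ | √ | √ | √ |

*Any: all randomized algorithms are covered. Smp: the samples satisfy (3); a dash means that this is not imposed. Full: the algorithm receives whole sample functions.*

We prove that the exponent $4$ cannot be improved by any use of the samples. The hard objective has $K\approx L\Delta/\varepsilon^2$ stages. Passing a stage requires a statistical claim. A correct claim must overfit about $D/\varepsilon^2$ samples, and these samples carry no information about the stages that follow that claim.

This mechanism comes from fingerprinting codes [11], their use in adaptive data analysis [12, 13], and the Beta prior of [14]. Fingerprinting was applied to convex optimization in [15]. Our main task is to build such an adaptive attack into one fixed smooth function, although a smooth function cannot force a discrete choice. We let a point encode a distribution over claims, and form long claims by repeated tensor squaring inside convex cones. The use of a chain of stages follows [4, 6], and our smoothing is a form of Lasry–Lions regularization [16].

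Sect. 2 states the lower bounds and applies them to line-search methods. Sect. 3 constructs the hard problem and proves the theorems. One deterministic lemma is proved in the Appendix.

Throughout, $c$ and $C$ are positive absolute constants and $\|\cdot\|$ is the Euclidean or operator norm. We write $a_+$ and $a_-$ for entrywise positive and negative parts, and $a|_{\mathcal V}$ for the restriction to coordinates in $\mathcal V$.

## 2 Stochastic non-convex optimization with reused samples

A *rule with $T$ samples* is any randomized map from i.i.d. samples $\xi_1,\dots,\xi_T$ to a list of points. The rule knows all parameters and the whole family $f(\cdot,\cdot)$. Only the distribution of $\xi$ is unknown. Put
$$P=DL\Delta/\varepsilon^4 .$$

### 2.1 One-sided curvature bound

**Theorem 1.** *Suppose that $P\ge C$ and $\min\{D,L\Delta\}\ge C\varepsilon^2\ln^6P$. There exist a dimension $n\le\exp(P^C)$, finitely many continuously differentiable functions $f(\cdot,\xi)$ on $\mathbb R^n$, and a family of distributions of $\xi$ with the following properties.*

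1. *Every $f(\cdot,\xi)$ satisfies (3).*
2. *Every distribution in the family satisfies (2). If $L\Delta\le D$, then also $\|\nabla f(x,\xi)-\nabla f(x)\|^2\le D$ for all $x$ and $\xi$.*
3. *Let a rule use $T\le cP/\ln^{13}P$ samples and return at most $\exp(P^4)$ points. For some distribution in the family, with probability at least $1-e^{-P}$, every returned point has $\|\nabla f(x)\|>2\varepsilon$.*

For fixed positive $L,\Delta,D$, the hypotheses hold for all small $\varepsilon$. The bound $O(P)$ of [1] is therefore optimal up to the factor $\ln^{13}P$.

### 2.2 Two-sided curvature bounds

The same construction shows how much additional regularity is needed for a gain. We say that $g$ has *curvature in $[-A,A']$* if $g+\frac A2\|\cdot\|^2$ and $\frac{A'}2\|\cdot\|^2-g$ are convex. An infinite endpoint imposes no condition.

**Theorem 2.** *Let $L\le L'\le\infty$ and $\varrho=\max\{1,\varepsilon^{-1}\sqrt{DL/L'}\}$. Suppose that $P\ge C$ and $\min\{D,L\Delta/\varrho\}\ge C\varepsilon^2\ln^6P$. Fix either of the intervals $[-L',L]$ and $[-L,L']$. The conclusions of Theorem 1 hold with item 1 replaced by curvature in this interval, and with item 3 for*
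$$T\le \frac{cP}{\varrho\ln^{13}P}=\frac{c}{\ln^{13}P}\min\Big\{\frac{DL\Delta}{\varepsilon^4},\ \frac{\sqrt{DLL'}\,\Delta}{\varepsilon^3}\Big\}.$$

This is also tight up to the logarithmic factor. By cocoercivity [17, Lemma 2.1], curvature in $[-A,A']$ implies
$$\|\nabla g(y)-\nabla g(x)\|^2\le(A'-A)\langle\nabla g(y)-\nabla g(x),y-x\rangle+AA'\|y-x\|^2 .$$
Taking expectations and using (2) gives $\mathbb E\|\nabla f(y,\xi)-\nabla f(x,\xi)\|^2\le2LL'\|y-x\|^2$. Under this condition, SPIDER [3] achieves $\mathbb E\|\nabla f\|\le\varepsilon$ with $O(D/\varepsilon^2+\sqrt{DLL'}\Delta/\varepsilon^3)$ samples. The geometric mean of two curvature bounds appears earlier in the upper bounds of [18].

### 2.3 Application to adaptive algorithms

Algorithm 5 of [1] uses two things besides samples. Its line search tests exact values of $f$, and its output is the iterate with the smallest true gradient. Both are covered, because each test reveals only one bit.

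**Corollary 1.** *Theorems 1 and 2 remain true for methods that return at most $P$ points and receive $\lfloor P^4\rfloor$ additional bits. These bits may depend arbitrarily on $f$, the samples and the method's randomness.*

*Proof.* Run the method with every possible bit string and merge the outputs. This gives a rule with at most $P2^{P^4}\le\exp(P^4)$ points. ∎

We do not determine the exact logarithmic factor, or whether polynomial dimension suffices.

## 3 Construction of the hard problem

Fix integers $r,K\ge100$ with $rK\le P$, and assume that $P$ exceeds a large absolute constant. Here $r$ plays the role of the batch size and $K$ that of the number of iterations. Put
$$m=\lceil10\log_2P\rceil,\quad M=2^m,\quad d=M^3,\quad h=\frac1{120(K+2)^2},\quad H=(K+2)h,\quad\gamma=\frac1{20}.$$

### 3.1 The distribution of the samples

A *test* is a tuple $u=((i_1,\varsigma_1),\dots,(i_M,\varsigma_M))$ with distinct indices $i_l\in[d]$ and signs $\varsigma_l=\pm1$. Its *score* on $z\in\mathbb R^d$ is
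$$S(u,z)=\frac{\sqrt d}{M}\sum_{l=1}^M\varsigma_lz_{i_l}.$$
A *claim* is a number $\theta\in h\mathbb Z$ with $|\theta|\le\sqrt r+1$. We arrange tests and claims in a tree.

- A *node* of depth $k\in\{0,\dots,K-1\}$ is a sequence $w=(u_1,\theta_1,\dots,u_k,\theta_k)$. Its prefix of depth $j$ is $w_j$. The empty node is the root.
- A *label* of depth $k\in[K]$ is a pair $e=(w,u_k)$, where $w$ is a node of depth $k-1$. It is *terminal* if $k=K$. Otherwise its children are the nodes $(e,\theta)$.
- There is one label $e_0$ of depth $0$, whose only child is the root.

Let $\mathcal E$ be the set of labels. There are at most $\exp(CKMm)$ nodes and labels.

The unknown parameter is $v=(v_w)$, with one vector $v_w=\sqrt{r/d}\,\mu_w$, $\mu_w\in[-1,1]^d$, for each node. Under the *prior*, the $\mu_{w,i}$ are independent with density proportional to $(1-\mu^2)^{r/2-1}$. Call $v$ *typical* if every $v_w$ satisfies
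$$\|v_w\|\le5/4,\qquad\|v_w\|_1\ge\sqrt d/2. \tag{4}$$
In that case $\|v_w\|\ge1/2$.

Given $v$, let $z=(z_w)$ have independent entries $z_{w,i}=\pm\sqrt{r/d}$ with means $v_{w,i}$. We say that $z$ is *alive* at a node $w$ of depth $k$ if
$$|S(u_j,z_{w_{j-1}})-\theta_j|\le H\qquad\text{for all }1\le j\le k.$$
**The sample $\xi$ consists of the vectors $z_w$ at the nodes where $z$ is alive.**

For a label $e$ of depth $k\ge1$ and $\zeta\in\{z,v\}$, define
$$\operatorname{def}(e,\zeta)=\max\Big\{\max_{j<k}|S(u_j,\zeta_{w_{j-1}})-\theta_j|,\ \max_{j\le k}\big(\gamma-S(u_j,\zeta_{w_{j-1}})\big)_+\Big\},$$
$$p_e(\zeta)=\min\big\{1,\ (\operatorname{def}(e,\zeta)/h-k)_+\big\},\qquad p_{e_0}=0 .$$
A label is *valid* if $p_e(v)<1$ and *good* if $p_e(v)=0$. If $z$ is not alive at $w$, then $p_{(w,u)}(z)=1$. Hence every $p_e(z)$ is determined by $\xi$.

If $e=(w,u)$ is non-terminal and $z$ is alive at $w$, the sample *selects* the child $(e,\theta)$ with $\theta$ nearest to $S(u,z_w)$, rounding ties upward. For $e_0$ it selects the root. The sample is alive at every selected node.

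Define the matrix $Z_\xi:\mathbb R^{\mathcal E}\to\bigoplus_w\mathbb R^d$ as follows. If $e$ has a selected child $w'$, then column $e$ equals $z_{w'}$ in block $w'$ and is zero elsewhere. All other columns are zero. Put $V=\mathbb EZ_\xi$, where the expectation is taken with $v$ fixed.

**Lemma 1.** *Under the prior, $v$ is typical with probability at least $1/2$. For typical $v$ the following hold.*

*(a) $\mathbb E|p_e(z)-p_e(v)|^2\le\delta^2:=Kr/(Mh^2)\le CP^{-5}$ for every label $e$.*

*(b) $\|Z_\xi\|\le\sqrt r$, and $\mathbb E\|Z_\xi^\top x\|^2\le2\|x\|^2$ for every $x$.*

*(c) Every valid non-terminal label $e$ has a child $w=w(e)$ and a number $\omega_e\ge1/4$ such that $(V\pi)_w=\omega_e\pi_ev_w$ for all $\pi$. Moreover, $(w,u)$ is good whenever $S(u,v_w)\ge\gamma$.*

*Proof.* The prior has $\mathbb E\mu^2=\frac1{r+1}$ and $\mathbb E\mu^4=\frac3{(r+1)(r+3)}$. Hölder's inequality gives $\sqrt r\,\mathbb E|\mu|\ge\sqrt{r/(3r+3)}>0.57$. By Hoeffding's inequality, (4) fails at a given node with probability at most $2\exp(-d/(2r^2))\le2\exp(-M^2/2)$. A union bound over the nodes proves the first assertion.

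(a) Put $\Gamma_e=\max_j|S(u_j,z_{w_{j-1}}-v_{w_{j-1}})|$. Each score has variance at most $r/M$, so $\mathbb E\Gamma_e^2\le Kr/M$. Also $|p_e(z)-p_e(v)|\le\Gamma_e/h$.

(b) The columns of $Z_\xi$ have disjoint supports and norms at most $\sqrt r$. Furthermore,
$$\mathbb E\|Z_\xi^\top x\|^2\le\sum_w\mathbb E\langle z_w,x_w\rangle^2\le\sum_w(\|v_w\|^2+r/d)\|x_w\|^2\le2\|x\|^2 .$$

(c) For $e_0$ take the root. Otherwise let $e$ have depth $k$. With probability at least $1-4\delta^2\ge3/4$ we have $\Gamma_e\le h/2$. On this event $z$ is alive at $w_{k-1}$, and it selects a claim within $h$ of $S(u_k,v_{w_{k-1}})$. There are at most three such claims, so one of them is selected with probability $\omega_e\ge1/4$. Let $w$ be the corresponding child.

Selection of $w$ is independent of $z_w$, which gives the formula for $V$. If $S(u,v_w)\ge\gamma$, then $\operatorname{def}((w,u),v)\le(k+1)h$. This label has depth $k+1$, so it is good. ∎

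**Lemma 2.** *Draw $v$ from the prior and let $T\le crK/m$. Any terminal label computed from $\xi_1,\dots,\xi_T$ and independent randomness is valid with probability at most $\exp(-P^5)$.*

*Proof.* We may assume $T\ge1$. Let $z^t$ be the full array behind $\xi_t$, and let $A(w)$ be the set of $t$ such that $z^t$ is alive at $w$. The recorded vectors determine, starting from the root, which nodes are recorded. Hence the likelihood is
$$\prod_w\prod_{t\in A(w)}\mathbb P(z^t_w\mid v_w).$$
The posterior coordinates are therefore independent, and Beta conjugacy gives
$$\mathbb E[v_w\mid\xi_1,\dots,\xi_T]=\frac{\sum_{t\in A(w)}z_w^t}{r+|A(w)|}. \tag{5}$$

Along the computed label, write $A_j=A(w_j)$, $S_j=S(u_j,v_{w_{j-1}})$ and $S_{j,t}=S(u_j,z^t_{w_{j-1}})$. Let $\hat S_j$ be the posterior mean of $S_j$. Under the posterior, $S_j$ is a sum of $M$ independent terms bounded by $\sqrt r/M$ in absolute value. Thus $\hat S_j\ge S_j-h$ for all $j$, except with probability at most
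$$K\exp(-h^2M/(2r))\le K\exp(-cP^6).$$

Suppose that these inequalities hold and the label is valid. For $1\le j\le K-1$, identity (5) gives
$$\sum_{t\in A_{j-1}}(S_{j,t}-S_j)=(r+|A_{j-1}|)\hat S_j-|A_{j-1}|S_j\ge r(\gamma-H)-(r+T)h .$$
If $t\in A_j$, both $S_{j,t}$ and $S_j$ are within $H$ of $\theta_j$. The disjoint sets $J_j=A_{j-1}\setminus A_j$ therefore satisfy
$$\sum_{t\in J_j}(S_{j,t}-S_j)\ge r\gamma-3(r+T)H\ge r\gamma/2,$$
where we used $T\le rK$. Summing over $j$ gives
$$\sum_{j=1}^{K-1}\sum_{t\in J_j}(S_{j,t}-S_j)\ge\frac{rK}{80}. \tag{6}$$

Now fix $v$, any terminal label, and any disjoint sets $J_j\subset[T]$. The left side of (6) is then a sum of at most $TM$ independent centered variables, each with range of length $2\sqrt r/M$. By Hoeffding's inequality, (6) has probability at most $\exp(-rK^2M/(12800T))$.

There are at most $K^T\exp(CKMm)$ choices of the label and the sets, and $T\ln K\le M$. For $T\le crK/m$ with small $c$, the union of these events has probability at most $e^{-M}$. Adding the two error probabilities proves the lemma. ∎

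### 3.2 The objective

The next lemma provides a smooth function that turns a direction $x\in\mathbb R^d$ into a distribution over tests with positive score. Let $E_j$ be the space of real arrays indexed by $([d]\times\{\pm1\})^{2^j}$. Thus $E_{j+1}=E_j\otimes E_j$, and every test indexes a coordinate of $E_m$. Put
$$E=E_0\oplus\dots\oplus E_m,\qquad B=\frac1{1000m},\qquad\beta=\frac B{\sqrt{m+1}}.$$

**Lemma 3.** *There is a function $W:\mathbb R^d\times E\to\mathbb R$ with 1-Lipschitz gradient $(g_x,g_y)$ such that:*

*(a) $W(0,0)=0$ and $W(x,y)\ge-\|x\|^2/4$.*

*(b) $\max\{\|g_x\|,\|y\|\}\le2B\|x\|+2\|g_y\|$.*

*(c) Let $v\in\mathbb R^d$ satisfy the bounds (4). If $x\ne0$, $\big\|\frac x{\|x\|}-\frac v{\|v\|}\big\|\le0.02$ and $\|g_y\|\le\beta\|x\|/200$, then*
$$\sum_{\text{tests }u:\ S(u,v)\ge\gamma}(y_{m,u})_+^2\ge(\beta\|x\|/5)^2 .$$

The proof is in the Appendix.

The variables of the hard problem are $X=(\tau,a,q,x,y)$:

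- $\tau\in\mathbb R$ is a clock.
- $a=(a^1,\dots,a^K)$, where $a^k\in\mathbb R^{\mathcal E}$ is supported on labels of depth at least $k$. We also fix $a^0$ to be the unit vector of $e_0$.
- $q\in\mathbb R^{\mathcal E}$.
- $(x_w,y_w)\in\mathbb R^d\times E$ for each node $w$.

The dimension is at most $\exp(P^C)$. Define $o\in\mathbb R^{\mathcal E}$ by $o_{(w,u)}=(y_w)_{m,u}$ and $o_{e_0}=0$.

Fix a nondecreasing $C^\infty$ function $\phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\operatorname{cut}(s)=(1-\phi(\|s\|-4))s,\qquad\chi(t)=1-\phi(|t|-1).$$
The map $\operatorname{cut}$ is the identity for $\|s\|\le4$, and its values have norm at most $5$. Its first two derivatives are bounded independently of the dimension.

Let $\nu_k=\phi(\|a^k\|-1)$ for $k\in[K]$. Set $\nu_k=1$ for $k\le0$ and $\nu_k=0$ for $k>K$. Define
$$\bar\nu(t)=\sum_{k\in\mathbb Z}\nu_k\,[\phi(t-k+1)-\phi(t-k)],\qquad F_0=\int_0^\tau(1-2\bar\nu(t))\,dt,$$
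$$b=\sum_{k=0}^K\chi(\tau-k)\operatorname{cut}(a^k).$$
On $[k,k+1]$, the value $\bar\nu$ is a convex combination of $\nu_k$ and $\nu_{k+1}$. At most four terms of $b$ are nonzero, so $\|b\|\le20$.

Let $\mathbb B_+(R)=\{s\ge0:\|s\|\le R\}$ and
$$\Psi(s)=\max_{\pi\in\mathbb B_+(1)}\{\langle\pi,s\rangle-\tfrac12\|\pi\|^2\}.$$
This function is convex and 1-Lipschitz. Its gradient is the projection onto $\mathbb B_+(1)$, which is also 1-Lipschitz.

For a parameter $\lambda$ with $1\le|\lambda|\le\sqrt r$, the sample function is
$$\begin{aligned}F(X,\xi)={}&\Lambda_0F_0+\frac{\Lambda_1}2\sum_{k=1}^K\sum_ep_e(z)\operatorname{cut}(a^k)_e^2+\frac{\Lambda_2}2\sum_{k=1}^K\operatorname{dist}^2(a^k,\mathbb B_+(3))\\&+\tfrac12\|q\|^2-\Psi(b+\eta q)+\tfrac12\|x\|^2+N_\xi(q,x)\\&+\sum_wW(x_w,y_w)-\kappa\langle b,\operatorname{cut}(o)\rangle,\end{aligned} \tag{7}$$
where
$$N_\xi(q,x)=-\lambda\big[\Psi\big(q+\tfrac\eta\lambda Z_\xi^\top x\big)-\Psi(q)\big],\qquad\kappa=\eta^3\beta .$$
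The large constants $\Lambda_0,\Lambda_1,\Lambda_2$ and the small constant $\eta\le10^{-4}$ are absolute. They are fixed in the proof of Lemma 5. We write $F(X)=\mathbb EF(X,\xi)$ and $\varepsilon_0=\eta^6\beta^2$.

The vector $b$ reads the blocks near the clock. It drives $q$, then $x$, then $o$. Finally $o$ pushes deeper labels into those same blocks.

**Lemma 4.** *There is an absolute constant $C_*\ge1$ such that $F(\cdot,\xi)$ has curvature in $[-C_*r/\lambda,\,C_*\lambda]$ for $\lambda>0$, and in $[-C_*|\lambda|,\,C_*r/|\lambda|]$ for $\lambda<0$. For typical $v$, the gradient of $F$ is $C_*|\lambda|$-Lipschitz, $F(0)-\inf F\le C_*K$, and*
$$\mathbb E\|\nabla F(X,\xi)-\nabla F(X)\|^2\le C_*r,\qquad\|\nabla F(X,\xi)-\nabla F(X)\|^2\le C_*(r+K).$$

*Proof.* The Hessian of $F_0$ in $a$ is block diagonal with bounded blocks. Its second derivative in $\tau$ is bounded, and at most two blocks have a nonzero mixed derivative with $\tau$, also bounded. The map $b$ has bounded first and second derivatives. The three sums in (7) are separable over blocks. Hence $F(\cdot,\xi)-N_\xi$ has a $C$-Lipschitz gradient.

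The function $\Psi(q+\frac\eta\lambda Z_\xi^\top x)$ has curvature in $[0,1+r/\lambda^2]$. By Lemma 1(b), its expectation has curvature in $[0,C]$. Since $|\lambda|\le r/|\lambda|$, the curvature and smoothness claims follow.

Only $N_\xi$ and the $\Lambda_1$-term are random, and $\|\nabla N_\xi\|\le C\sqrt r$. Each of the $K$ gradient blocks of the $\Lambda_1$-term has norm at most $C$. By Lemma 1(a), it has variance at most $C\delta^2$. Since $K\delta^2\le1$, both noise bounds follow.

Finally, $F(0)\le0$. The slope of $F_0$ in $\tau$ lies in $[-1,1]$. It equals $-1$ for $\tau\le0$ and $1$ for $\tau\ge K+1$, so $F_0\ge-(K+1)$. Lemmas 1(b) and 3(a) give
$$F\ge-\Lambda_0(K+1)+\tfrac12\|q\|^2-20-\|q\|+\tfrac14\|x\|^2-\sqrt2\|x\|-100\ge-CK.\qquad∎$$

### 3.3 Stationary points

**Lemma 5.** *Let $v$ be typical and $\|\nabla F(X)\|\le\varepsilon_0$. Then some $k\in[K]$ satisfies*
$$\|a^k\|\le4,\qquad\sum_{e\text{ valid and terminal}}(a_e^k)^2\ge\frac1{16}.$$

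*Proof.* Suppose that no such $k$ exists.

*Step 1: the clock.* The two terms of (7) containing $b$ have gradient in $(\tau,a)$ bounded by an absolute constant $C_1$. Choose $\Lambda_0>C_1+1$. Then $|\partial_\tau F|\le1$ forces $0<\bar\nu(\tau)<1$. So there are $k,k'\in\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}$, possibly equal, with $\nu_k>0$ and $\nu_{k'}<1$. It follows that
$$0\le k\le K,\qquad1\le k'\le k+1,\qquad\|a^k\|\ge1,\qquad\chi(\tau-k)=\chi(\tau-k')=1 .$$

*Step 2: the stored labels are mostly valid.* We have $\nabla_{a^j}F_0=-c_ja^j$ with $0\le c_j\le C_2:=2\max\phi'$. Choose $\Lambda_1\ge2C_2\Lambda_0+1400$.

Apart from the distance term, the gradient in each $a^j$ is bounded by $C(\Lambda_0+\Lambda_1)$. For sufficiently large $\Lambda_2\ge C_2\Lambda_0$, every $a^j$ is therefore within $0.01$ of $\mathbb B_+(3)$. In particular, $\|a^j\|<4$ and $\|a^j_-\|\le0.01$. Let $\Pi$ be the projection onto $\mathbb B_+(3)$ and put $\bar p_e=\mathbb Ep_e(z)$. Then
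$$\frac{\partial F}{\partial a_e^j}=(\Lambda_1\bar p_e-\Lambda_0c_j)a_e^j+\Lambda_2(a^j-\Pi a^j)_e-\chi(\tau-j)\big[\nabla\Psi(b+\eta q)+\kappa\operatorname{cut}(o)\big]_e. \tag{8}$$
The entry $(a^j-\Pi a^j)_e$ is a nonnegative multiple of $a_e^j$, and the bracketed vector has norm at most $6$. Invalid labels have $\bar p_e\ge1-\delta\ge1/2$. Thus the restriction of $a^j$ to invalid labels has norm at most $7/700=0.01$.

Let $\mathcal V$ be the set of valid non-terminal labels of depth at least $k$. Our supposition gives
$$\|a_+^k|_{\mathcal V}\|\ge1-0.01-0.01-0.25=0.73,$$
which also holds for $k=0$. Hence $k<K$, so $k'\le K$ and $\|a^{k'}\|<2$.

At most three other blocks enter $b$, each with negative part of norm at most $0.01$. So $\|b_+|_{\mathcal V}\|\ge0.7$. The vector $\pi=\nabla\Psi(b)=b_+/\max\{1,\|b_+\|\}$ therefore satisfies
$$\|\pi|_{\mathcal V}\|\ge1/30. \tag{9}$$

*Step 3: the vector $o$ contains deeper good labels.* The constants $C$ in this step do not depend on $\eta$. Let $g_x,g_y$ collect the gradients of all $W(x_w,y_w)$. From $\|\nabla_yF\|\le\varepsilon_0$ we get $\|g_y\|\le C\eta^3\beta$. For large $P$ we have $B\le\eta$, so Lemma 3(b) gives
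$$\max\{\|g_x\|,\|y\|\}\le2\eta\|x\|+C\eta^3. \tag{10}$$

Put $\zeta=\nabla\Psi(q+\frac\eta\lambda Z_\xi^\top x)-\nabla\Psi(q)$. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\lambda\zeta\|^2\le2\eta^2\|x\|^2,\qquad\|\mathbb EZ_\xi\zeta\|\le2\eta\|x\|,\qquad\|V\|\le\sqrt2 .$$
The remaining gradients are
$$\nabla_qF=q-\eta\nabla\Psi(b+\eta q)-\lambda\mathbb E\zeta,\qquad\nabla_xF=x+g_x-\eta V\nabla\Psi(q)-\eta\mathbb EZ_\xi\zeta .$$
The second formula implies
$$\|x-\eta V\nabla\Psi(q)\|\le C\eta\|x\|+C\eta^3. \tag{11}$$
For small $\eta$ this gives $\|x\|\le C\eta$. The first formula then gives $\|q-\eta\pi\|\le C\eta^2$. Since $\nabla\Psi(\eta\pi)=\eta\pi$, substitution into (11) yields $\|x\|\le C\eta^2$, and then
$$\|x-\eta^2V\pi\|\le C\eta^3 .$$
By (10), we also have $\operatorname{cut}(o)=o$.

Let $\mathcal V'$ consist of those $e\in\mathcal V$ with $\pi_e>0$ whose child $w=w(e)$ from Lemma 1(c) satisfies
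$$\|x_w-\eta^2(V\pi)_w\|\le10^{-3}\eta^2\pi_e,\qquad\|g_{y_w}\|\le\beta\eta^2\pi_e/2000 .$$
Different labels have different children. Summing the squares of the violated inequalities gives $\|\pi|_{\mathcal V\setminus\mathcal V'}\|^2\le C\eta^2$. By (9), we can fix $\eta$ so small that $\|\pi|_{\mathcal V'}\|\ge1/60$.

For $e\in\mathcal V'$, the vector $(V\pi)_w$ is a positive multiple of $v_w$ with norm at least $\pi_e/8$. Hence $\|x_w\|\ge\eta^2\pi_e/10$, and the unit vectors along $x_w$ and $v_w$ differ by at most $0.016$. So Lemma 3(c) applies at each such $w$. Let $\mathcal G$ be the set of good labels of depth at least $k+1$. Using Lemma 1(c) and summing squares, we obtain
$$\|o_+|_{\mathcal G}\|\ge\frac{\beta\eta^2}{50}\|\pi|_{\mathcal V'}\|\ge\frac{\beta\eta^2}{3000}. \tag{12}$$

*Step 4: the gradient is large.* Every $e\in\mathcal G$ is a coordinate of $a^{k'}$, because $k'\le k+1$. It also has $\bar p_e\le\delta$. Since $\|a^{k'}\|<2$, we have $a^{k'}-\Pi a^{k'}=-a_-^{k'}$. Our choice of $\Lambda_2$ gives
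$$-\Lambda_0c_{k'}a_e^{k'}-\Lambda_2(a_e^{k'})_-\le0 .$$
Since $\nabla\Psi\ge0$, formula (8) shows that $\partial F/\partial a_e^{k'}\le\Lambda_1\delta|a_e^{k'}|-\kappa o_e$. By (12),
$$\|\nabla F(X)\|\ge\frac{\eta^5\beta^2}{3000}-2\Lambda_1\delta\ge3\varepsilon_0-2\Lambda_1\delta .$$
For large $P$ this exceeds $\varepsilon_0$, because $\varepsilon_0\asymp\ln^{-3}P$ and $\delta\le CP^{-5/2}$. This is a contradiction. ∎

### 3.4 Proof of Theorems 1 and 2

Theorem 1 is the case $L'=\infty$ of Theorem 2 with the interval $[-L',L]$. The numbers $m$ and $\varepsilon_0$ depend only on $P$. Set
$$\alpha=\frac{2\varepsilon}{\varepsilon_0},\quad r=\Big\lfloor\frac D{2C_*\alpha^2}\Big\rfloor,\quad|\lambda|=\max\Big\{1,\sqrt{\frac{rL}{L'}}\Big\},\quad K=\Big\lfloor\frac{L\Delta}{2C_*^2|\lambda|\alpha^2}\Big\rfloor .$$
Take $\lambda>0$ for the interval $[-L',L]$ and $\lambda<0$ for $[-L,L']$. We have $\alpha\asymp\varepsilon\ln^3P$ and $|\lambda|\le\min\{\varrho,\sqrt r\}$. The hypotheses therefore give
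$$r,K\ge100,\qquad rK\le P,\qquad\frac{rK}m\ge\frac{cP}{\varrho\ln^{13}P}.$$
Also $K\le r$ when $L\Delta\le D$.

With $\ell=L/(C_*|\lambda|)$, define
$$f(x,\xi)=\frac{\alpha^2}\ell F\Big(\frac{\ell x}\alpha,\xi\Big),$$
and take the family of distributions given by typical $v$. Lemma 4 proves items 1 and 2. Moreover, $\|\nabla f(x)\|\le2\varepsilon$ is equivalent to $\|\nabla F(\ell x/\alpha)\|\le\varepsilon_0$.

For item 3, draw $v$ from the prior and fix a position in the rule's list. From the rescaled point in that position, choose $k\in[K]$ uniformly, and then draw a label with probability proportional to $(a_e^k)^2$. If this does not produce a terminal label, output a fixed terminal label.

When $v$ is typical and the point has $\|\nabla f\|\le2\varepsilon$, Lemma 5 shows that the output is valid with probability at least $1/(256K)$. Lemma 2 and a union bound over positions give
$$\mathbb P\big(v\text{ is typical and some returned point has }\|\nabla f\|\le2\varepsilon\big)\le256Ke^{P^4-P^5}\le\tfrac12e^{-P}.$$
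Typical parameters have prior probability at least $1/2$. Hence, for at least one of them, the rule succeeds with probability at most $e^{-P}$. ∎

## A Appendix

### A.1 Proof of Lemma 3

*Construction.* For $\sigma\in\{\pm1\}^d$, let $\psi_\sigma\in E_0$ be the unit vector with entries $\psi_\sigma(i,\varsigma)=\mathbf 1[\varsigma=\sigma_i]/\sqrt d$. Put
$$\Sigma(x,\rho)=\{\sigma:\langle\sigma,x\rangle\ge\rho\sqrt d\,\|x\|\}.$$
Let $\mathcal C_j(x,\rho)\subset E_j$ be the convex cone generated by the products $\psi_{\sigma^1}\otimes\dots\otimes\psi_{\sigma^{2^j}}$ with all $\sigma^l\in\Sigma(x,\rho)$. It equals $\{0\}$ if there are no such products.

These cones consist of nonnegative arrays, and $s\in\mathcal C_j(x,\rho)$ implies $s\otimes s\in\mathcal C_{j+1}(x,\rho)$. If the unit vectors along $x$ and $x'$ differ by at most $t$, then
$$\Sigma(x,\rho)\subset\Sigma(x',\rho-t),\qquad\mathcal C_j(x,\rho)\subset\mathcal C_j(x',\rho-t). \tag{13}$$

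Put $\rho_j=0.3-0.05j/m$. Writing $R=\beta\|\tilde x\|$, define
$$\mathcal S=\{(\tilde x,s):\ s_j\in\mathcal C_j(\tilde x,\rho_j),\ \|s_j\|\le R,\ j=0,\dots,m\},$$
$$G(\tilde x,s)=-\frac18\Big[\frac R{\sqrt{2d}}\langle s_0,\mathbf 1\rangle+\frac1R\sum_{j=1}^m\langle s_j,s_{j-1}\otimes s_{j-1}\rangle\Big],\qquad G(0,0)=0 .$$
The cone $\mathcal S$ is closed, because each $\mathcal C_j$ is finitely generated and each of the finitely many patterns is admitted by a closed condition. On $\mathcal S$ the function $G$ is continuous and homogeneous of degree two, with $|G|\le B^2\|\tilde x\|^2$. Also $\|s\|\le B\|\tilde x\|$ there.

For $U,Q\in\mathbb R^d\times E$, put
$$\Phi_0(U)=\max_{Q\in\mathcal S}\big\{\langle U,Q\rangle-\tfrac14\|Q\|^2-\tfrac14G(Q)\big\},$$
$$\Phi(U)=\min_{U'}\{\Phi_0(U')+\|U-U'\|^2\},\qquad W(U)=\tfrac12\|U\|^2-\Phi(U).$$
The function $\Phi_0$ is finite and convex, so its Moreau envelope $\Phi$ has curvature in $[0,2]$. Hence $\nabla W$ is 1-Lipschitz. Moreover, $W$ is homogeneous of degree two.

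Let $U=(x,y)$ and $g=\nabla W(U)$. The minimum defining $\Phi$ is attained at $U'=(U+g)/2$, and $U-g\in\partial\Phi_0(U')$. By Danskin's theorem, this subdifferential is the convex hull of the maximizers. Thus there is a finitely supported random element $Q=(\tilde x,s)$ such that
$$\mathbb EQ=U-g,\qquad\text{every value of }Q\text{ minimizes }\|Q-(U+g)\|^2+G(Q)\text{ over }\mathcal S. \tag{14}$$
Write $(x',y')=U+g$ and $\bar s=\mathbb Es$.

*Proof of (a).* Homogeneity gives $W(0)=0$. Taking $U'=U/2$ gives
$$W(U)\ge\tfrac14\min_{Q\in\mathcal S}\{\|Q-U\|^2+G(Q)\}\ge\tfrac14\min_{\tilde x}\{\|\tilde x-x\|^2-\tfrac12\|\tilde x\|^2\}=-\tfrac14\|x\|^2 .$$

*Proof of (b).* Put $Y=B\max\|\tilde x\|+\|g_y\|$, where the maximum is over the values of $Q$. Since $y=\bar s+g_y$, we have $\|y\|\le Y$ and $\|y'\|\le Y+\|g_y\|$. Comparison with $(x',0)\in\mathcal S$ in (14) gives
$$\|\tilde x-x'\|\le\|y'\|+B\|\tilde x\|\le2Y .$$
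Since $2g_x=x'-\mathbb E\tilde x$, it follows that $\|g_x\|\le Y$ and $\|\tilde x-x\|\le3Y$. Therefore $Y\le B\|x\|+3BY+\|g_y\|$, and so $Y\le2B\|x\|+2\|g_y\|$.

*Proof of (c).* By homogeneity, assume $\|x\|=1$. Every value of $Q$ has $\|\tilde x-x\|\le3Y\le7B$. Hence $0.99\beta\le R\le1.01\beta$, and the unit vector along $\tilde x$ is within $14B$ of $x$. Since $\rho_{j-1}-\rho_j>28B$, inclusion (13) gives
$$\bar s_j\in\mathcal C_j(x,\rho_j-14B),\qquad\bar s_{j-1}\otimes\bar s_{j-1}\in\mathcal C_j(\tilde x,\rho_j)\ \text{ for every value of }\tilde x. \tag{15}$$

We prove by induction that $\|\bar s_j\|\ge\beta/2$. Define the unit vectors
$$t_0=\psi_{\operatorname{sign}v},\qquad t_j=\frac{\bar s_{j-1}\otimes\bar s_{j-1}}{\|\bar s_{j-1}\|^2}\quad(j\ge1),$$
with $\operatorname{sign}0=1$. By (4), $\operatorname{sign}v\in\Sigma(v,0.4)$. So (13) and (15) show that $t_j\in\mathcal C_j(\tilde x,\rho_j)$ for every value of $\tilde x$.

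Let $G_j=-\frac12\nabla_{s_j}G$. This vector is a sum of nonnegative terms, and $\|G_j\|\le3R/16$. Keeping only the term that is linear in $s_j$ in the definition of $G$, we get
$$\mathbb E\langle G_0,t_0\rangle\ge\frac{0.99\beta}{16\sqrt2}>\frac\beta{100}.$$
For $j\ge1$, Jensen's inequality and the induction hypothesis give
$$\mathbb E\langle G_j,t_j\rangle\ge\frac{\mathbb E\langle s_{j-1},\bar s_{j-1}\rangle^2}{16\cdot1.01\beta\,\|\bar s_{j-1}\|^2}\ge\frac{\|\bar s_{j-1}\|^2}{16.16\,\beta}>\frac\beta{100}.$$

Suppose that $\|\bar s_j\|<\beta/2$. First-order optimality in (14) with respect to $s_j$ reads
$$\langle y_j'+G_j-s_j,\ t-s_j\rangle\le0\qquad\text{for all }t\in\mathcal C_j(\tilde x,\rho_j),\ \|t\|\le R .$$
Taking $t=0$ gives $\|s_j\|\le\|y_j'\|+3R/16\le0.51\beta+3R/16<R$. We may therefore take $t$ to be $s_j$ plus a small positive multiple of $t_j$. Averaging over $Q$ and using $y_j'-\bar s_j=2g_{y_j}$, we obtain
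$$\mathbb E\langle G_j,t_j\rangle\le2\|g_y\|\le\beta/100 .$$
This contradiction completes the induction.

It remains to locate the mass of $\bar s_m$. By (13) and (15), $\bar s_m\in\mathcal C_m(v,0.2)$. Write $\bar s_m$ as a nonnegative combination of generators and square its entries. This shows that the probability distribution $\bar s_{m,u}^2/\|\bar s_m\|^2$ is a mixture of product distributions.

In each product, the pair $(i_l,\varsigma_l)$ is uniform on a set $\{(i,\sigma_i):i\in I\}$. Here $I=\{i:\sigma_i=\sigma_i'\}$ for some $\sigma,\sigma'\in\Sigma(v,0.2)$, which may depend on $l$. We have
$$\sum_{i\in I}\sigma_iv_i=\tfrac12\langle\sigma+\sigma',v\rangle\ge0.2\sqrt d\,\|v\| .$$
By the Cauchy–Schwarz inequality, $|I|\ge d/25$. Thus $\sqrt d\,\varsigma_lv_{i_l}$ has mean at least $0.2\|v\|$ and second moment at most $25\|v\|^2$.

By Chebyshev's inequality, the average of these $M$ variables is at least $0.1\|v\|\ge\gamma$, except with probability at most $2500/M$. Some two indices coincide with probability at most $\binom M2\cdot25/d\le13/M$. So at least a quarter of the squared norm of $\bar s_m$ lies on tests with $S(u,v)\ge\gamma$.

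Finally, $\bar s_m\ge0$ and $y_m=\bar s_m+g_{y_m}$. The positive part of $y_m$ on these tests therefore has norm at least $\beta/4-\beta/200\ge\beta/5$. ∎
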